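# Recovering Softmax Classifiers with Millions of Classes from Class-Sized Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large softmax layer can be trained on randomly projected features and then rebuilt from the dual solution. Existing guarantees for this procedure require a projection size that grows with the rank, or the effective dimension, of the whole dataset. We show that the effective dimension of a *single class* suffices, up to additive terms that do not depend on the target accuracy. The saving can be linear in the number of classes $C$, up to a logarithm. The general result adds one rescaling step to the recovery, and we give explicit conditions under which this step can be omitted. Classes may also use different projection sizes. For $n$ examples of norm at most $B$ and regularization $\lambda$, a slimmed layer with $O((nB^2/\lambda+C)(\epsilon^{-2}+\log C))$ trainable parameters then achieves relative error $\epsilon$, where earlier bounds give order $CnB^2/(\lambda\epsilon^2)$. A matching lower bound shows that our error estimate is tight in the worst case.

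**Keywords:** extreme classification, random projection, dual recovery, effective dimension

## 1 Introduction

In face recognition and language modeling, the last layer of a network can hold most of its parameters, since it stores a vector in $\mathbb R^d$ for each of $C$ classes. Yuan et al. [12] reduce this cost by training the layer on an $m$-dimensional Gaussian projection of the features and recovering a full classifier afterwards. Their main theorem guarantees relative error $\epsilon/(1-\epsilon)$ with probability $1-\delta$ when

$$m\gtrsim (r+1)\log(2r/\delta)/\epsilon^2,$$

where $r$ is the rank of the feature matrix. For features of full rank, this requires $m>d$. We first review the available alternatives.

### 1.1 Rank-based Guarantees

Dual recovery is due to Zhang et al. [13], who proved the bound above for binary classification. Wang et al. [11] identified the method with a Hessian sketch of the dual problem and accelerated its iterative form. For ridge regression, Kacham and Woodruff [7] obtained sketch sizes nearly linear in the number of examples, with lower bounds. These analyses require the projection to embed the span of the data.

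### 1.2 Spectrum-based Guarantees

For smooth losses, Zhang et al. [13] replace the rank by an effective dimension $\bar r$, under an assumption on the optimum. Related bounds hold for ridge regression [1]. Lacotte and Pilanci [8] use data-dependent projections and bound the error by the spectral tail of the data. Marteau-Ferey et al. [9] use the effective dimension of the full Hessian at the optimum to set the size of Nyström approximations. Recently, Chen et al. [4] derived statistical scaling laws for sketched softmax regression with a fixed number of classes.

### 1.3 Challenges

1. **Global complexity.** The bounds above charge each class for all significant directions of the data. If every class brings new directions, then $m$ grows linearly with $C$.
2. **Coupling.** A single class usually has little curvature in most directions, but only near the optimum. The classes share one normalization and one projection. A small error in total therefore does not keep each class near its optimum.

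### 1.4 Our Contributions

1. We bound the recovery error by a sum of per-class effective dimensions, each at most $\bar r\le r$. No assumption is made on rank, spectrum, margin or class balance (Theorem 1).
2. We prove the same bound for the unmodified estimator of [12], under any one of three conditions that can be checked before training (Theorem 2).
3. With class-dependent projection sizes, the parameter count becomes essentially the sum of $C$ and $nB^2/\lambda$ instead of their product (Corollary 1).
4. We exhibit a gain of order $C/\log C$ over the earlier bounds, and we prove a matching lower bound (Section 3).

## 2 Proposed Approach

Algorithm 1 extends the two-stage method of [12]. We analyze it for fixed features, independent of the projections, and for an exact solution of the projected problem. Throughout, $K$ is a sufficiently large absolute constant that may differ between statements. All proofs are in the supplement.

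> **Algorithm 1** Dual recovery with rescaling
>
> **input:** features, labels, $\lambda$, and sizes $m_1,\dots,m_C$
> 1. Draw the projections and solve problem (2).
> 2. Compute $\widetilde W=(\tilde w_1,\dots,\tilde w_C)$ by (3).
> 3. Let $\bar w_c$ be the projection of $\tilde w_c$ onto the ball $\{w:\|w\|\le2\|\hat z_c\|\}$.
>
> **output:** $\overline W=(\bar w_1,\dots,\bar w_C)$

### 2.1 The Projected Problem

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ have rank $r$, with $\|x_i\|\le B$ and labels $y_i\in\{1,\dots,C\}$, where $C\ge2$. Let $\ell_y(o)=\log\sum_ce^{o_c}-o_y$. The target $W^*=(w_1,\dots,w_C)$ solves

$$\min_W\ \frac\lambda2\|W\|_F^2+\sum_{i=1}^n\ell_{y_i}(W^\top x_i).\tag{1}$$

Class $c$ uses a matrix $A_c\in\mathbb R^{d\times m_c}$ with independent $N(0,1/m_c)$ entries. The matrices of different classes may depend on each other in any way. Let $\hat z_1,\dots,\hat z_C$ solve

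$$\min_{z_c\in\mathbb R^{m_c}}\ \frac\lambda2\sum_c\|z_c\|^2+\sum_{i=1}^n\ell_{y_i}\big(z_1^\top A_1^\top x_i,\dots,z_C^\top A_C^\top x_i\big).\tag{2}$$

The theorem of [12] concerns a *common* projection, with $A_c=A$ and $m_c=m$. A *nested* projection forms $A_c$ from the first $m_c$ columns of one standard Gaussian matrix, divided by $\sqrt{m_c}$. Class-dependent sizes were used empirically in [3] and in the adaptive variant of [12].

### 2.2 The Recovery Problem

Let $p_{ic}$ and $q_{ic}$ be the softmax probabilities of class $c$ on example $i$ at the optima of (1) and (2), respectively. Dual recovery returns

$$\tilde w_c=\frac1\lambda\sum_i(\mathbf 1\{y_i=c\}-q_{ic})\,x_i.\tag{3}$$

Write $S_c=A_cA_c^\top$ and $\Delta_c=\tilde w_c-w_c$.

**Proposition 1.** *We have $\hat z_c=A_c^\top\tilde w_c$ and $\Delta_c=\lambda^{-1}\sum_i(p_{ic}-q_{ic})x_i$. Moreover,*

$$\frac1\lambda\sum_{i,c}(q_{ic}-p_{ic})\log\frac{q_{ic}}{p_{ic}}+\sum_c\|A_c^\top\Delta_c\|^2=\sum_c\langle\Delta_c,(I-S_c)w_c\rangle.\tag{4}$$

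Dropping the first sum gives the inequality behind the rank bound of [13]. We keep that sum and divide it among the classes.

For $H\succeq0$, let $\operatorname{df}(H)=\operatorname{tr}H(H+\lambda I)^{-1}$. Put $v_{ic}=p_{ic}(1-p_{ic})$ and

$$d_c=\operatorname{df}\Big(\sum_iv_{ic}x_ix_i^\top\Big),\qquad \bar r=\operatorname{df}(XX^\top/4).$$

Thus $d_c$ is the effective dimension of the $c$-th diagonal block of the loss Hessian at $W^*$. The projection perturbs the scores, so we also need an inflated version. Fix $\delta\in(0,1)$, set $L=\log(10/\delta)$, and define

$$a_{ic}=\min\Big\{\frac14,\ v_{ic}\exp\frac{2^{10}L\|x_i\|^2\|w_c\|^2}{m_c}\Big\},\qquad D_c=\operatorname{df}\Big(\sum_ia_{ic}x_ix_i^\top\Big).$$

The function $\operatorname{df}$ is monotone. It satisfies $\operatorname{df}(H)\le\operatorname{tr}H/\lambda$, and $\operatorname{df}(tH)\le t\operatorname{df}(H)$ for $t\ge1$. Hence

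$$d_c\le D_c\le\bar r\le r,\qquad \sum_cd_c\le\frac{nB^2}\lambda,\qquad D_c\le3d_c\ \text{ if }\ m_c\ge2^{10}LB^2\|w_c\|^2.\tag{5}$$

These dimensions can be bounded without solving (1). Let

$$s_c=\sum_{i:\,y_i=c}x_i,\qquad \beta_c=\frac{B^2}\lambda\Big(\frac nC+\frac{\|s_c\|^2}{2\lambda}\Big),\qquad\beta=\max_c\beta_c.$$

**Proposition 2.** *For every class, $\sum_ip_{ic}+\frac\lambda2\|w_c\|^2\le\frac nC+\frac{\|s_c\|^2}{2\lambda}$. Consequently, $d_c+\frac12B^2\|w_c\|^2\le\beta_c$.*

We can now state the main result.

**Theorem 1.** *With probability at least $1-\delta$,*

$$\|\overline W-W^*\|_F^2\le K\sum_{c=1}^C\frac{D_c+L}{m_c}\,\|w_c\|^2,\tag{6}$$

*provided $m_c\ge K(D_c+L+\log C)$ for every $c$.*

The next theorem omits the rescaling step.

**Theorem 2.** *For a common projection, with probability at least $1-\delta$ the bound (6) holds with $\widetilde W$ in place of $\overline W$, provided one of the following conditions holds:*

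- *(a) $m\ge K(r+L)$;*
- *(b) $m\ge K(\bar r+L+\log C)$;*
- *(c) $m\ge K(1+\beta)(L+\log(nC))$.*

**Remarks:** Since $D_c\le r$, case (a) contains the softmax guarantee of [12] up to the absolute constant. Removing the factor $\log r$ alone would be routine. The improvement lies in replacing $r$ and $\bar r$ by $D_c$. If every class has at most $k$ examples and $\kappa=kB^2/\lambda$, then $\beta\le\kappa+\kappa^2/2$. For fixed $\delta$, case (c) then gives relative error $\epsilon$ with

$$m=O\big((1+\kappa)^2(\epsilon^{-2}+\log(nC))\big),$$

whatever the rank and spectrum of $X$.

### 2.3 Class-dependent Projection Sizes

**Corollary 1.** *Let $0<\epsilon\le1$. With probability at least $1-\delta$, we have $\|\overline W-W^*\|_F\le\epsilon\|W^*\|_F$, provided*

$$m_c\ge K\Big(\frac{d_c+L}{\epsilon^2}+LB^2\|w_c\|^2+\log C\Big)\quad\text{for all }c.\tag{7}$$

*On every dataset, the smallest sizes satisfying (7) obey*

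$$\sum_cm_c=O\Big(L\Big(\frac{nB^2}\lambda+C\Big)\big(\epsilon^{-2}+\log C\big)\Big).\tag{8}$$

*The computable condition $m_c\ge K((\beta_c+L)/\epsilon^2+L\beta_c+\log C)$ also suffices for relative error $\epsilon$.*

**Remarks:** The quantity $\bar r$ can be of order $nB^2/\lambda$. The earlier bounds then require order $CnB^2/(\lambda\epsilon^2)$ parameters. The sizes that give (8) depend on $W^*$, and the computable sizes may have a larger sum. Since $\|s_c\|$ is at most $B$ times the size of class $c$, the computable condition supports the practice in [12] of giving rare classes fewer dimensions.

## 3 Evaluation of the Bounds

### 3.1 Results on the Size of the Gain

Take $n=d=kC$ orthonormal features, with $k$ per class, and let $\lambda=1$. Then $r=kC$ and $\bar r=kC/5$, while $\beta=3k/2$. For fixed $\delta$, the sufficient sizes have the following orders.

| Guarantee | Projection size |
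|---|---|
| Rank or global effective dimension [12, 13], ignoring logarithms | $kC/\epsilon^2$ |
| Theorem 2, for $\widetilde W$ | $k/\epsilon^2+k\log(kC)$ |
| Theorem 1, for $\overline W$ | $k/\epsilon^2+\log C$ |

The spectrum is flat, so the spectral-tail bound of [8] gives no small error for $m<d$.

The gain does not rely on nearly uniform predictions. With $\lambda=1/\log^2C$ and $C\ge3$, we still have $\bar r\ge kC/5$ and $\beta=O(k\log^4C)$. The average of $(1-p_{iy_i})^2$ is then at most $\lambda^2\|W^*\|_F^2/n\le2/\log C$.

### 3.2 Results on Tightness

**Theorem 3.** *For every $k\ge1$ and even $C$, there is a dataset with $B=\lambda=1$, $n=(k+1)C$ and $k/3\le d_c\le D_c\le k+1$ that has the following property. For nested projections with any sizes $m_c\ge Kk$, with probability at least $2/3$ we have $\overline W=\widetilde W$ and*

$$\|\widetilde W-W^*\|_F^2\ge\frac1K\sum_c\frac{D_c+1}{m_c}\|w_c\|^2.$$

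*If such sizes give relative error at most $\epsilon$ with probability at least $1/2$, then $\sum_cm_c=\Omega(nB^2/(\lambda\epsilon^2))$.*

**Remarks:** For fixed $\delta$, this matches (6) and the $\epsilon^{-2}$ term of (8). It is a worst-case statement about dual recovery in the given range of sizes. It does not claim tightness on every dataset.

Some inflation of $d_c$ in Theorem 1 is also necessary.

**Proposition 3.** *For every $m$, there are a dataset and a $\lambda>0$ with $C=2$ and $d_1,d_2\le2$ such that, for a common projection of size $m$, both $\widetilde W$ and $\overline W$ have relative error at least $1/2$ with probability at least $1/2$.*

## 4 Conclusion

The projection size needed to recover a softmax layer is governed by its individual classes. This gives guarantees for full-rank features with $m$ far below $d$. The results use the structure of the softmax loss, and the constants are not optimized. We do not know whether the rescaling step can be omitted under the hypothesis of Theorem 1 alone.

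## References

1. Avron, H., Clarkson, K.L., Woodruff, D.P.: Sharper bounds for regularized data fitting. arXiv:1611.03225 (2016)
2. Bach, F.: Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4 (2010)
3. Chen, W., Grangier, D., Auli, M.: Strategies for training large vocabulary neural language models. arXiv:1512.04906 (2015)
4. Chen, Z., Zheng, L., Liu, P., Zhou, Z., Zhou, D.X.: Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995 (2026)
5. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
6. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis (1988)
7. Kacham, P., Woodruff, D.P.: Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653 (2022)
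8. Lacotte, J., Pilanci, M.: Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054 (2020)
9. Marteau-Ferey, U., Bach, F., Rudi, A.: Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771 (2019)
10. Thrampoulidis, C., Oymak, S., Hassibi, B.: The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837 (2014)
11. Wang, J., Lee, J.D., Mahdavi, M., Kolar, M., Srebro, N.: Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. arXiv:1610.03045 (2016)
12. Yuan, Z., Guo, Z., Yu, X., Wang, X., Yang, T.: Accelerating deep learning with millions of classes. In: ECCV (2020)
13. Zhang, L., Mahdavi, M., Jin, R., Yang, T., Zhu, S.: Recovering the optimal solution by dual random projection. In: COLT (2013)

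## Supplement

We use two known results.

**Fact 1** [5, Theorem II.13]. For an $m\times k$ standard Gaussian matrix with $k\le m$, all singular values lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

**Fact 2** (Gordon [6], in the form of [10, Theorem II.1(i)]). Let $R\in\mathbb R^{d\times m}$, $g\in\mathbb R^d$ and $g'\in\mathbb R^m$ be independent and standard Gaussian. For any fixed finite family $(y_\alpha,\phi_\alpha)\in\mathbb R^d\times\mathbb R$ and any real $t$,

$$\Pr\Big[\inf_\alpha\big(\|R^\top y_\alpha\|+\phi_\alpha\big)<t\Big]\le2\Pr\Big[\inf_\alpha\big(\|g'\|\|y_\alpha\|-g^\top y_\alpha+\phi_\alpha\big)\le t\Big].$$

By exhausting a countable dense subset, this extends to families indexed continuously by a subset of $\mathbb R^n$. We call the expression inside the right-hand infimum the *auxiliary process*.

### A Proofs of Propositions 1 and 2

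**Proposition 1.** The optimality conditions of (1) and (2) are

$$\lambda w_c=\sum_i(\mathbf 1\{y_i=c\}-p_{ic})x_i,\qquad\hat z_c=A_c^\top\tilde w_c.\tag{9}$$

They give the first two claims. Next, $\log(q_{ic}/p_{ic})$ equals $x_i^\top(S_c\tilde w_c-w_c)$ plus a term that does not depend on $c$. Multiply by $(q_{ic}-p_{ic})/\lambda$ and sum over $i$ and $c$. The extra terms cancel, so the first term of (4) equals $-\sum_c\langle\Delta_c,S_c\Delta_c+(S_c-I)w_c\rangle$. ∎

**Proposition 2.** Summing (9) gives $\sum_cw_c=0$, so $\sum_ce^{w_c^\top x_i}\ge C$ by Jensen's inequality. Therefore $w_c^\top x_i\ge\log(Cp_{ic})\ge1-1/(Cp_{ic})$. The inner product of (9) with $w_c$ now gives

$$\lambda\|w_c\|^2\le s_c^\top w_c-\sum_ip_{ic}+\frac nC.$$

The first claim follows from $s_c^\top w_c\le\|s_c\|^2/(2\lambda)+\lambda\|w_c\|^2/2$. The second follows from $d_c\le B^2\sum_ip_{ic}/\lambda$. ∎

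### B Separating the Classes

For $p,q\in(0,1)$, let $J(q,p)=(q-p)(\operatorname{logit}q-\operatorname{logit}p)$. The next lemma is an instance of the Dobrushin contraction bound for divergences. We include a direct proof.

**Lemma 1.** *For positive probability vectors $p,q\in\mathbb R^C$,*

$$\sum_cJ(q_c,p_c)\le2\sum_c(q_c-p_c)\log(q_c/p_c).$$

*Proof.* Put $u=q-p$. For $t\in[0,1]$, let $\pi=p+tu$ and $V=\sum_cu_c^2/\pi_c$. Since $u_c=-\sum_{c'\ne c}u_{c'}$, Cauchy–Schwarz gives $u_c^2\le(1-\pi_c)(V-u_c^2/\pi_c)$. This rearranges to $u_c^2/(1-\pi_c)\le\pi_cV$. Hence

$$\sum_c\frac{u_c^2}{\pi_c(1-\pi_c)}=V+\sum_c\frac{u_c^2}{1-\pi_c}\le2V.$$

Integrating over $t$ proves the lemma. ∎

Fix a class and drop its index, so that now $p=(p_{ic})_{i\le n}$. For an arbitrary $q\in(0,1)^n$, define

$$\Delta(q)=\frac{X(p-q)}\lambda,\qquad h(q)=\frac1{2\lambda}\sum_iJ(q_i,p_i),\qquad\theta(q)=\min\{\|\Delta(q)\|,\|w\|\},$$

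$$Q(q)=h(q)+\|A^\top\Delta(q)\|^2,\qquad F(q)=\theta(q)\|\Delta(q)\|.$$

The function $F$ is quadratic for small errors and linear for large ones. This is what lets us proceed without knowing that each class stays near its optimum. Write $Q_c$ and $F_c$ for the values at $q=(q_{ic})_{i\le n}$. By (4) and Lemma 1,

$$\sum_cQ_c\le\sum_c\langle\Delta_c,(I-S_c)w_c\rangle.\tag{10}$$

### C Estimates for One Class

Let $\psi_i(t)=t^2\min\{1/4,v_ie^{|t|}\}$. We claim that

$$|q_i-p_i|\,|t|\le J(q_i,p_i)+\psi_i(t)\quad\text{for all real }t.$$

If $|\operatorname{logit}q_i-\operatorname{logit}p_i|\ge|t|$, the first term suffices. Otherwise $|q_i-p_i|\le|t|\min\{1/4,v_ie^{|t|}\}$, because the derivative of the sigmoid is at most $1/4$ and has a 1-Lipschitz logarithm. The latter is the self-concordance property used by Bach [2].

Define $\Psi(y)=\frac1{8\lambda}\sum_i\psi_i(8x_i^\top y)$. For all $q$ and $y$, we obtain

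$$|\langle\Delta(q),y\rangle|\le h(q)/4+\Psi(y),\qquad\Psi(ty)\le\Psi(y)\ \text{ for }|t|\le1.\tag{11}$$

We use the usual split of a spectrum at $\lambda$. Let $H=\sum_ia_ix_ix_i^\top$. Let $\Pi$ be the orthogonal projector onto the span of $w$ and the eigenvectors of $H$ with eigenvalue above $\lambda$. Put $\Pi^\perp=I-\Pi$ and $\Gamma=\Pi^\perp H\Pi^\perp/\lambda$. The definition of $D$ gives

$$k_0:=\operatorname{rank}\Pi\le2D+1,\qquad\|\Gamma\|\le1,\qquad\operatorname{tr}\Gamma\le2D.$$

For a standard Gaussian $g$, it follows that

$$\mathbb E\,e^{g^\top\Gamma g/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}\le e^D.\tag{12}$$

Set $\sigma=4\|w\|/\sqrt m$ and $b=250\sigma^2(D+L)$.

**Lemma 2.** *The variable $\zeta=\Psi(\sigma\Pi^\perp g)$ satisfies $\mathbb E(\zeta-b)_+\le e^{-L}b$.*

*Proof.* Write $t_i=8\sigma x_i^\top\Pi^\perp g=\rho_i\gamma_i$, where $\gamma_i$ is standard normal and $\rho_i^2\le2^{10}\|x_i\|^2\|w\|^2/m$. Since $|t_i|\le L\rho_i^2+\gamma_i^2/(4L)$, the definition of $a_i$ gives

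$$\psi_i(t_i)\le a_it_i^2e^{\gamma_i^2/(4L)}.$$

The exponential is at most $e^2$ when $\gamma_i^2\le8L$. For the remaining range, $L\ge1$ gives

$$\mathbb E\big[\gamma_i^2e^{\gamma_i^2/(4L)}\mathbf 1\{\gamma_i^2>8L\}\big]\le e^{-L}\,\mathbb E\big[\gamma_i^2e^{3\gamma_i^2/8}\big]=8e^{-L}.$$

Thus $\zeta\le8e^2\sigma^2g^\top\Gamma g+\zeta'$, where $\zeta'\ge0$ and

$$\mathbb E\zeta'\le\frac{e^{-L}}\lambda\sum_ia_i\rho_i^2=64\sigma^2e^{-L}\operatorname{tr}\Gamma\le128\sigma^2De^{-L}.$$

By (12) and $x_+\le4e^{x/4}$, we have $\mathbb E(g^\top\Gamma g-4(D+L))_+\le4e^{-L}$. Since $32e^2<250$, we conclude that $\mathbb E(\zeta-b)_+\le\sigma^2e^{-L}(32e^2+128D)\le e^{-L}b$. ∎

Call a nonnegative random variable $Z$ *$\eta$-controlled* if

$$\mathbb E\min\{(Z-b)_+,T\}\le\eta T+2e^{-L}b\quad\text{for all }T>0.$$

Define the event $\mathcal G=\{\|\Pi(S-I)\Pi\|\le1/64\}$ and the variables

$$\nu=\|\Pi(S-I)w\|,\qquad\chi=\Psi(\Pi^\perp Sw),$$

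$$\xi=\sup_{q\in(0,1)^n}\big\{F(q)-4\theta(q)\|A^\top\Delta(q)\|-h(q)/4\big\}.$$

Taking $q=p$ shows that $\xi\ge0$. All three variables vanish if $w=0$.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that the following holds for $m\ge K(D+1)$. The event $\mathcal G$ fails with probability at most $e^{-c_0m}$. The variables $\nu^2\mathbf 1_{\mathcal G}$ and $\chi\mathbf 1_{\mathcal G}$ are $0$-controlled, and $\xi$ is $e^{-c_0m}$-controlled.*

*Proof.* The claim about $\mathcal G$ is Fact 1 on the range of $\Pi$.

*The variable $\nu$.* On $\mathcal G$, each singular value $s$ of $A^\top$ on that range satisfies $|s^2-1|\le3|s-1|$. Also $\nu\le\|\Pi(S-I)\Pi\|\|w\|$. Hence Fact 1 gives

$$\Pr\big[\nu^2\mathbf 1_{\mathcal G}>18(k_0+x)\|w\|^2/m\big]\le2e^{-x/2}\quad\text{for }x\ge0.$$

We have $b\ge18(k_0+2L)\|w\|^2/m$. Integrating over $x\ge2L$ yields $\mathbb E(\nu^2\mathbf 1_{\mathcal G}-b)_+\le72e^{-L}\|w\|^2/m\le e^{-L}b$.

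*The variable $\chi$.* Condition on $\Pi A$, which determines $\mathcal G$ and $A^\top w$ and is independent of $\Pi^\perp A$. The vector $\Pi^\perp Sw$ then has the law of $\|A^\top w\|\Pi^\perp g/\sqrt m$. On $\mathcal G$ we have $\|A^\top w\|/\sqrt m\le\sigma$. By (11), $\chi\mathbf 1_{\mathcal G}$ is stochastically dominated by $\zeta$, and Lemma 2 applies.

*The variable $\xi$.* Apply Fact 2 with $R=\sqrt mA$, $y_q=4\theta(q)\Delta(q)/\sqrt m$ and $\phi_q=h(q)/4-F(q)$. The left-hand infimum is $-\xi$. By Fact 1, the event

$$\|g'\|-\|\Pi g\|\ge\sqrt m/4$$

fails with probability at most $\frac12e^{-c_0m}$. On this event, (11) shows that the auxiliary process is at least

$$F(q)-\Big\langle\Delta(q),\frac{4\theta(q)}{\sqrt m}\Pi^\perp g\Big\rangle+\frac{h(q)}4-F(q)\ \ge\ -\Psi\Big(\frac{4\theta(q)}{\sqrt m}\Pi^\perp g\Big)\ \ge\ -\zeta.$$

The last step uses $\theta(q)\le\|w\|$. Therefore $\Pr[\xi>t]\le e^{-c_0m}+2\Pr[\zeta\ge t]$. Integrate over $t\in[b,b+T]$ and apply Lemma 2. ∎

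### D Proofs of Theorem 1 and Corollary 1

**Step 1: summing over classes.** Restore the class index and put $T=\sum_cb_c$. This is a constant multiple of the sum in (6). Suppose that $T>0$ and that each $Z_c$ is $\eta_c$-controlled. If $\sum_cZ_c>2T$, then $\sum_c\min\{(Z_c-b_c)_+,T\}\ge T$. By Markov's inequality,

$$\Pr\Big[\sum_cZ_c>2T\Big]\le\sum_c\eta_c+2e^{-L}.\tag{13}$$

No independence between classes is needed. By Lemma 3, all the events $\mathcal G_c$ hold and

$$\sum_c\nu_c^2\le2T,\qquad\sum_c\chi_c\le2T,\qquad\sum_c\xi_c\le2T,\tag{14}$$

except with probability $6e^{-L}+2\sum_ce^{-c_0m_c}\le0.8\delta$. When $T=0$, (14) is automatic. We work on this event.

**Step 2: bounding $Q_c$ and $F_c$.** For one class, $\theta^2\le F$ gives $4\theta\|A^\top\Delta\|\le F/2+8\|A^\top\Delta\|^2$. The definition of $\xi$ therefore yields

$$F\le16Q+2\xi.\tag{15}$$

We also have $\nu\|\Delta\|\le F/64+16\nu^2$. For $\|\Delta\|\le\|w\|$, this is the AM–GM inequality. For $\|\Delta\|>\|w\|$, it follows from $\nu\le\|w\|/64$.

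Split $(I-S)w$ with $\Pi$ and $\Pi^\perp$, and apply (11) and (15):

$$\langle\Delta,(I-S)w\rangle\le\nu\|\Delta\|+\frac h4+\chi\le\frac Q2+\frac\xi{32}+16\nu^2+\chi.$$

Substituting into (10), and using (14) and (15), gives

$$\sum_cQ_c\le69T,\qquad\sum_cF_c\le1108T.\tag{16}$$

**Step 3: rescaling.** For one class, we have $\hat z=A^\top(w+\Delta)$ and $\frac78\|w\|\le\|A^\top w\|\le\frac32\|w\|$.

Suppose first that $\|\Delta\|$ and $\|A^\top\Delta\|$ are both at most $\|w\|/4$. Then $\|\tilde w\|\le\frac54\|w\|\le2\|\hat z\|$. So $\bar w=\tilde w$ and $\|\bar w-w\|^2=F$.

Otherwise $\|w\|^2\le16(F+Q)$, and

$$\|\bar w-w\|^2\le(\|w\|+2\|\hat z\|)^2\le(4\|w\|+2\sqrt Q)^2\le520(F+Q).$$

Summing over classes and applying (16) proves Theorem 1. ∎

**Corollary 1.** Under (7), we have $D_c\le3d_c$ by (5). Theorem 1 then applies and gives relative error at most $\epsilon$. Comparing the objective (1) at $W^*$ and at $0$ gives $\|W^*\|_F^2\le2n\log C/\lambda$. Together with $\sum_cd_c\le nB^2/\lambda$, this proves (8). The last claim follows from Proposition 2. ∎

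### E Proof of Theorem 2

**Case (a).** Let $P$ be the orthogonal projector onto the span of $X$. This span contains the range of each $\Pi_c$ and every $\Delta(q)$. By Fact 1, $\|P(S-I)P\|\le1/64$ except with probability $\delta/2$.

On this event, every $\mathcal G_c$ holds, every $\xi_c$ vanishes, and $\|\Delta_c\|^2\le2Q_c$. The first two bounds of (14) follow from (13) with $\eta_c=0$, at an additional cost of $0.4\delta$ in probability. So (16) holds, which proves the claim.

**Cases (b) and (c).** The hypothesis of Theorem 1 holds in both cases, by (5) and Proposition 2. Thus (16) fails with probability at most $0.8\delta$. It suffices to show that, except with probability $0.2\delta$, every class satisfies

$$\|\Delta(q)\|\le4\|A^\top\Delta(q)\|+\sqrt{h(q)}\tag{17}$$

at $q=(q_{ic})_{i\le n}$. Indeed, (17) implies $\|\Delta_c\|^2\le17Q_c$.

We prove (17) uniformly on a deterministic set $\mathcal U\subseteq(0,1)^n$, as in the standard Gaussian proof of restricted eigenvalue bounds. Apply Fact 2 with $y_q=4\Delta(q)/\sqrt m$ and $\phi_q=\sqrt{h(q)}-\|\Delta(q)\|$, and let $t\uparrow0$. For any fixed orthogonal projector $\Pi_0$, the auxiliary process is nonnegative on $\mathcal U$ when

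$$\|g'\|-\|\Pi_0g\|\ge\frac{\sqrt m}4\quad\text{and}\quad16\langle\Pi_0^\perp g,\Delta(q)\rangle^2\le m\,h(q)\ \text{ for all }q\in\mathcal U.\tag{18}$$

So the probability that (17) fails somewhere on $\mathcal U$ is at most twice the probability that (18) fails.

*In case (b)*, take $\mathcal U=(0,1)^n$. Let $\Pi_0$ project onto the eigenvectors of $XX^\top/4$ with eigenvalue above $\lambda$, so that its rank is at most $2\bar r$. Put $\Gamma_0=\Pi_0^\perp XX^\top\Pi_0^\perp/(4\lambda)$. From $J(q_i,p_i)\ge4(q_i-p_i)^2$ we get $\|q-p\|^2\le\lambda h(q)/2$. Hence

$$\langle\Pi_0^\perp g,\Delta(q)\rangle^2\le2h(q)\,g^\top\Gamma_0g.$$

As in (12), $\mathbb E\,e^{g^\top\Gamma_0g/4}\le e^{\bar r}$. The second condition of (18) therefore fails with probability at most $e^{\bar r-m/128}$.

*In case (c)*, take $\Pi_0=0$ and $\mathcal U=\{q\in(0,1)^n:\sum_iq_i\le2\lambda\beta/B^2\}$. By Fact 1, $\|A^\top s_c\|^2\le2\|s_c\|^2$ for all $c$, except with probability $Ce^{-c_0m}$. The first claim of Proposition 2, applied to the projected features, then places every vector $(q_{ic})_{i\le n}$ in $\mathcal U$.

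We also have $\sum_ip_i\le\lambda\beta/B^2$ and $J(q_i,p_i)\ge(q_i-p_i)^2/(q_i+p_i)$. By Cauchy–Schwarz, $\|q-p\|_1^2\le6\lambda^2\beta h(q)/B^2$ on $\mathcal U$. Hence

$$\langle g,\Delta(q)\rangle^2\le6\beta h(q)\max_i(x_i^\top g)^2/B^2.$$

The second condition of (18) therefore fails with probability at most $2ne^{-m/(192\beta)}$.

In both cases, Fact 1 shows that the first condition of (18) fails with probability at most $e^{-c_0m}$. A union bound over the classes gives total failure probability at most $0.2\delta$ for large $K$. ∎

### F Proofs of the Lower Bounds

**Theorem 3.** Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. Give half of the classes the sign $\tau_c=1$ and the others $\tau_c=-1$. Class $c$ has the examples $\tau_c\mathbf e_0,\mathbf e_1,\dots,\mathbf e_k$.

Substitution in (9) shows that $w_c=\tau_c\omega\mathbf e_0$, where $\omega\in(1/2,1)$ solves $\omega=1-\tanh\omega$. Each diagonal Hessian block has eigenvalue $1-1/C\ge1/2$ on $\mathbf e_1,\dots,\mathbf e_k$. This gives the stated bounds on $d_c$ and $D_c$.

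Let $R$ be the underlying Gaussian matrix, with rows indexed by $0,\dots,k$. Sum the bound of Fact 1 over all sizes $m\ge Kk$. With probability at least $0.9$, we get $\|S_c-I\|\le1/2$ for all $c$. Call this event $\mathcal E$. On it, $\|\hat z_c\|^2\ge\|\tilde w_c\|^2/2$, so $\overline W=\widetilde W$.

Partition the classes into pairs $(c,c')$ with $\tau_c=1$ and $\tau_{c'}=-1$. For $1\le j\le k$, let $q_{jc}$ be the projected model's probability of class $c$ at $\mathbf e_j$. Proposition 1 gives $\mathbf e_j^\top\Delta_c=1-Cq_{jc}$. Computing $\log(q_{jc}/q_{jc'})$ in two ways yields

$$\log\frac{1-\mathbf e_j^\top\Delta_c}{1-\mathbf e_j^\top\Delta_{c'}}=\omega N_j+\mathbf e_j^\top(S_c\Delta_c-S_{c'}\Delta_{c'}),\qquad N_j=\mathbf e_j^\top(S_c+S_{c'})\mathbf e_0.$$

Use $|\log(1-x)|\le2|x|$ for $|x|\le1/2$, together with $\|S_c\|,\|S_{c'}\|\le3/2$. On $\mathcal E$, this gives

$$\|\Delta_c\|+\|\Delta_{c'}\|\ge\min\{1/2,\ \|N\|/7\}.\tag{19}$$

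Condition on row $0$ of $R$, and assume that $\mathbf e_0^\top S_c\mathbf e_0\ge1/2$ for all $c$. This assumption depends only on row $0$ and holds on $\mathcal E$. For a pair, put $\mu=\min\{m_c,m_{c'}\}$. The variables

$$N_j=\sum_lR_{jl}R_{0l}\Big(\frac{\mathbf 1\{l\le m_c\}}{m_c}+\frac{\mathbf 1\{l\le m_{c'}\}}{m_{c'}}\Big),\qquad 1\le j\le k,$$

are independent centered Gaussians with a common variance of at least $1/(2\mu)$.

A chi-squared variable with $k$ degrees of freedom is below $k/400$ with probability at most $(e/400)^{k/2}<0.1$. So each pair has $\|N\|^2\ge k/(800\mu)$ with conditional probability at least $0.9$. By Markov's inequality, such pairs carry at least half of the total weight $\sum_{\text{pairs}}1/\mu$ with conditional probability at least $0.8$.

Combining this with (19), with probability at least $0.7$ the event $\mathcal E$ holds and $\sum_c\|\Delta_c\|^2=\Omega(\sum_ck/m_c)$. Since $(D_c+1)\|w_c\|^2\le3k$, the first claim follows.

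For the second claim, this event intersects the success event, so $\sum_ck/m_c=O(\epsilon^2C)$. Now use $\sum_cm_c\ge C^2/\sum_cm_c^{-1}$ and $kC\ge n/2$. ∎

**Proposition 3.** Take the examples $\mathbf e_0/2$ and $\mathbf e_0\pm\mathbf e_j$ for $1\le j\le M$, all with label $1$. As $M\to\infty$, the convex hull of the vectors $\pm A^\top\mathbf e_j$ contains any fixed ball with probability tending to one. Fix $M$ so that, with probability at least $3/4$, the origin is interior to the convex hull of the points $A^\top(\mathbf e_0\pm\mathbf e_j)$. Call this event $\mathcal E'$. We now let $\lambda\to0$.

By symmetry and (9), $w_1=-w_2=t\mathbf e_0/2$, where

$$\lambda t=\frac1{1+e^{t/2}}+\frac{4M}{1+e^t}.$$

Thus $t\to\infty$ and $\lambda t\to0$. The Hessian blocks are diagonal, and

$$d_c\le1+\frac{2M}{\lambda(1+e^t)}\le1+2Mt\,\frac{1+e^{t/2}}{1+e^t}\longrightarrow1.$$

On $\mathcal E'$, the projected loss is coercive in $z_1-z_2$. Its value at the optimum is at most $n\log2$, and $\hat z_1=-\hat z_2$. Hence the vectors $\hat z_c$, and therefore $\overline W$, stay bounded as $\lambda\to0$. The relative error of $\overline W$ tends to $1$.

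Also on $\mathcal E'$, some example $\mathbf e_0\pm\mathbf e_j$ has $q_{i1}\le1/2$. By (3), $\mathbf e_0^\top\tilde w_1\ge1/(2\lambda)$. Since $\lambda t\to0$, the relative error of $\widetilde W$ tends to infinity.

Both limits hold pointwise on $\mathcal E'$, so a sufficiently small $\lambda$ proves the claim. ∎
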